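# The Roots of the Freidlin–Wentzell Forests Are Nested at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that the states of any finite irreducible Markov chain, reversible or not, can be put in a random order such that, for every $k$, the first $k$ states are distributed as the roots of the random spanning forest with $k$ trees. We deduce that the roots of the forest with killing, whose number of trees is not fixed, are negatively associated. Both results also hold for the principal minors of any nonsingular M-matrix, and both come from an interlacing inequality for the coefficients of the characteristic polynomial. Finally, the probability that given states lie in distinct trees increases with the killing rates, but the trees themselves cannot be nested in general.

## I) Description of the forests; statement of the problem.

Consider an irreducible Markov chain on a set $E$ of $n\ge 2$ points, with jump rates $p(x,y)\ge0$, $x\ne y$. Put
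$$A(x,y)=-p(x,y),\qquad A(x,x)=\sum_{y\neq x}p(x,y).$$
For a chain in discrete time with transition matrix $P$, this is $A=I-P$.

For $W\subset E$, a *forest with roots $W$* (a $W$-graph in [2]) is a set of arrows without cycles, with one arrow leaving each point of $E\setminus W$ and none leaving $W$. Its weight $\pi(g)$ is the product of the rates of its arrows. Let $\sigma(W)$ be the total weight of these forests, and let $A^W$ be the matrix $A$ without the rows and columns indexed by $W$. The matrix-tree theorem gives

$$\sigma(W)=\det A^W,\qquad \det(tI+A)=\sum_{k=0}^n\sigma_kt^k,\qquad \sigma_k=\sum_{|W|=k}\sigma(W).\tag{1}$$

The roots of a forest with $k$ trees, drawn proportionally to its weight, have the law
$$\mu_k(W)=\sigma(W)/\sigma_k,\qquad |W|=k.$$
The law $\mu_1$ is the invariant measure. Avena and Gaudillière [3] showed that the mean time needed to hit a random set of law $\mu_k$ does not depend on the starting point, and equals
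$$\tau_k=\sigma_{k+1}/\sigma_k .$$

For simulated annealing at low temperature, $\mu_k$ concentrates on the bottoms of the $k$ deepest wells. Delyon [1] obtained the critical cooling constant from $\tau_1$. His main step (lemma 3 of [1]) shows that an optimal forest with two trees is obtained by cutting an optimal tree, so that one root is kept and one is added. More generally, the roots of the optimal forests are nested in the limit of zero temperature, even without reversibility [5]. This is the hierarchy of metastable states, and the problem is:

*Does the hierarchy still exist when the temperature is not small and the chain is not reversible?*

A *nonsingular M-matrix* is a real square matrix with nonpositive off-diagonal entries and positive principal minors. For such a matrix we define $\sigma(W)$ by (1), the empty determinant being 1.

**Theorem 1:** Let $A$ be the matrix of a finite irreducible chain, or a nonsingular M-matrix. There is a random ordering $(\xi_1,\dots,\xi_n)$ of $E$ such that, for every $k=1,\dots,n$, the set $\{\xi_1,\dots,\xi_k\}$ has law $\mu_k$.

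One may also leave the number of trees free, by giving a weight $q(x)>0$ to a root at $x$. The resulting set of roots $R_q$ satisfies
$$\mathbb P(R_q=W)\ \propto\ \sigma(W)\prod_{x\in W}q(x).$$
This is the forest produced by Wilson's algorithm when the chain is killed at rate $q$ [3]. A random set is *negatively associated* if $\mathrm{Cov}(f,h)\le0$ whenever $f$ and $h$ are increasing functions of its traces on two disjoint parts of $E$.

**Theorem 2:** Let $A$ be as in theorem 1 and let $q>0$.

(a) $R_q$ is negatively associated. It remains so after conditioning on its trace on any part of $E$, when the conditioning event has positive probability.

(b) The sets $R_{sq}$, $s>0$, can be coupled so that they increase with $s$.

In particular, the number of roots of $R_q$ in any region obeys the Chernoff bounds of independent variables.

**Remark:** For reversible chains, both theorems follow from the work of Borcea, Brändén and Liggett [6], because $\det(A+\mathrm{diag}(z))$ is then a stable polynomial. Stability already fails for the directed triangle, where $\det(tI+A)=(1+t)^3-1$ has non-real zeros.

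Without reversibility, the following was known. The set $R_q$ is determinantal, and the different values of $q$ can be coupled by a process of coalescence and fragmentation [3]. The $\sigma_k$ satisfy Newton's inequalities (Holtz [7]). The homogenized polynomial of the principal minors is Lorentzian (Brändén and Huh [8]). The points of $R_q$ are pairwise negatively correlated for every $q$, which is called the Rayleigh property; see also Fang and Ma [9]. To our knowledge, neither nesting nor negative association has been obtained from these results. Pemantle [10] conjectured that the Rayleigh property implies conditional negative association ([6], conjecture 2.6). Theorem 2 proves this for the measures given by M-matrices.

Section III shows that the times $\tau_k$ interlace as the inverse eigenvalues of a symmetric matrix do. Theorems 1 and 2 are deduced from this in section IV. Section V deals with the trees.

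## II) Some properties of the principal minors.

Denote by $\mathcal M$ the class of nonsingular M-matrices. We use the following standard facts ([13], chapter 6).

- The inverse of a matrix of $\mathcal M$ has nonnegative entries.
- The class $\mathcal M$ is closed under passing to principal submatrices and Schur complements, and under multiplication by positive diagonal matrices.
- Given any rates $p\geq 0$ and any *killing rates* $\kappa>0$, the matrix

$$A(x,y)=-p(x,y),\qquad A(x,x)=\kappa(x)+\sum_{y\ne x}p(x,y)\tag{2}$$

belongs to $\mathcal M$. Conversely, every matrix of $\mathcal M$ takes this form after conjugation by a positive diagonal matrix, which does not change the principal minors.

If $A$ is the matrix of an irreducible chain, then $A+\varepsilon I\in\mathcal M$ and $\sigma(W)>0$ for $W\neq\emptyset$. The results for chains will follow by letting $\varepsilon\to0$.

**Notations:** We write $A^x$ for $A^{\{x\}}$ and $G_S=(A^S)^{-1}$, $G=G_\emptyset$. The Schur complement $A/x$ has entries $A(y,z)-A(y,x)A(x,z)/A(x,x)$, for $y,z\ne x$. The law of $R_q$ for $q\equiv1$ is denoted by $\mu$. We mention the matrix, as in $\mu^A$ or $\sigma_k(A)$, when necessary.

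**Lemma 1:** Let $A\in\mathcal M$ and let $R$ have law $\mu^A$.

(a) Given $x\in R$, the set $R\setminus\{x\}$ has law $\mu^{A^x}$. Given $x\notin R$, the set $R$ has law $\mu^{A/x}$. For $\mu_k^A$ with $1\le k\le n-1$, the corresponding laws are $\mu_{k-1}^{A^x}$ and $\mu_k^{A/x}$.

(b) $R_q$ has law $\mu^{Q^{-1}A}$, where $Q=\mathrm{diag}(q)$.

(c) For $x\ne y$, the events $\{x\in R\}$ and $\{y\in R\}$ have nonpositive covariance.

**Proof:** For $W\not\ni x$ we have $\det A^{W\cup\{x\}}=\det (A^x)^W$ and $\det A^W=A(x,x)\det(A/x)^W$. This gives (a). Assertion (b) follows by scaling the rows.

For (c), put $K=(I+A)^{-1}$. Then $\mathbb P(S\subset R)=\det(I+A)^S/\det(I+A)$. By Jacobi's identity this is the principal minor of $K$ on $S$. The covariance is therefore $-K(x,y)K(y,x)\le0$. ∎

A *path* is a sequence $\gamma=(x_0,\dots,x_l)$ of distinct points, with $l\ge0$. Its weight is $\pi(\gamma)=\prod_i p(x_{i-1},x_i)$ and its last point is denoted by $\gamma^+$. The letter $\gamma$ also stands for its set of points.

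**Lemma 2:** Let $A$ have the form (2). For $x,y\notin S$,

$$\sigma(S)\,G_S(x,y)=\sum_{\gamma:\,x\to y,\ \gamma\cap S=\emptyset}\pi(\gamma)\,\sigma(S\cup\gamma).\tag{3}$$

Moreover, the polynomials $F_S(t)=\det(tI+A)^S$ and $F=F_\emptyset$ satisfy, for every $x$,

$$F(t)=\sum_{\gamma\text{ starting at }x}\pi(\gamma)\,\big(t+\kappa(\gamma^+)\big)\,F_\gamma(t),\tag{4}$$

$$F(t)=\big(t+A(x,x)\big)F_{\{x\}}(t)-\sum_{y\ne x}\ \sum_{\gamma:\,y\to x}p(x,y)\,\pi(\gamma)\,F_\gamma(t).\tag{5}$$

**Proof:** These formulas are classical. By Cramer's rule, the left side of (3) is the coefficient of the entry $(y,x)$ in $\det A^S$. Group the permutations sending $y$ to $x$ according to their cycle through $x$. This cycle is a path $\gamma$ from $x$ to $y$, closed up. If $\gamma$ has $l$ arrows, the sign $(-1)^l$ of the cycle cancels the signs of the $l$ entries $-p$. This proves (3).

Since $A\mathbf 1=\kappa$, we have $(G\kappa)(x)=1$. We also have $(AG)(x,x)=1$. Inserting (3) in these two identities gives (4) and (5) at $t=0$. For $t>0$, replace $\kappa$ by $\kappa+t$. ∎

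## III) Interlacing of the time scales.

We set $\sigma_k(A)=0$ when $k$ is negative or exceeds the size of $A$. For the matrix of a chain we set $\tau_0=\infty$, and we order the nonzero eigenvalues of $A$ so that $|\lambda_1|\le\dots\le|\lambda_{n-1}|$. We prove here the following.

**Theorem 3:** Let $A$ be as in theorem 1.

(a) For every $x\in E$ and $0\le k\le n-1$,
$$\tau_{k+1}(A)\le\tau_k(A^x)\le\tau_k(A).$$

(b) For $1\le k\le n-1$,
$$\tau_k\ \le\ \min_{|W|=k}\operatorname{tr}G_W\ \le\ (k+1)\,\tau_k .$$

(c) If $A$ is the matrix of an irreducible chain, then for $1\le k\le n-1$,
$$\frac1{2k\,\tau_k}\le|\lambda_k|\le\frac{2(n-k)}{\tau_k}.$$

(d) Suppose that two irreducible chains $A$ and $A'$ on $E$ differ only in the rates of the jumps leaving $m$ states. Then, for $1\le k\le n-1-m$,
$$\tau_{k+m}(A')\le\tau_k(A),\qquad |\lambda_{k+m}(A')|\ge\frac{|\lambda_k(A)|}{4(k+m)(n-k)}.$$

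Parts (a) and (b) replace Cauchy's interlacing theorem and the min-max principle, neither of which holds for the eigenvalues of a general chain. Part (c) combines Holtz's theorem with an inequality of Ostrowski [14]; we include its short proof. The upper bound in (b) is the averaging argument of volume sampling [15].

Everything rests on the next lemma.

**Lemma 3:** Let $A\in\mathcal M$ have size $n\ge1$, let $x\in E$, and put $a_k=\sigma_k(A)$, $b_k=\sigma_k(A^x)$. On the range $0\le k\le n$:

(i) $b_k/a_k$ is nonincreasing;

(ii) $b_{k-1}/a_k$ is nondecreasing;

(iii) $a_{k+1}/a_k$ is nonincreasing.

**Proof:** We prove the three statements together, by induction on $n$. They are immediate for $n=1$. Let $n\geq2$, and assume as we may that $A$ has the form (2).

For a set $S$ containing $x$, put
$$c_k(S)=\sigma_k(A^S)/b_k,\qquad 0\le k\le n-1 .$$
We claim that $c_k(S)$ is nonincreasing in $k$. Pass from $A^x$ to $A^S$ by deleting one point at a time. For $k\le n-|S|$, this writes $c_k(S)$ as a product of positive ratios, each nonincreasing by (i) applied to a matrix of size less than $n$. For $k>n-|S|$, we have $c_k(S)=0$. The claim follows.

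Every path in (4) and (5) contains $x$, so the claim applies to all of them. Take the coefficient of $t^k$ in (5) and divide by $b_k$. For $0\le k\le n-1$ this gives
$$\frac{a_k}{b_k}=\frac{b_{k-1}}{b_k}+A(x,x)-\sum_{y\neq x}\sum_{\gamma:\,y\to x}p(x,y)\pi(\gamma)\,c_k(\gamma).$$
The first term is nondecreasing, by (iii) for $A^x$. The double sum is nonincreasing. Hence $a_k/b_k$ is nondecreasing, and since $b_n=0$ this proves (i).

Now take the coefficient of $t^k$ in (4) and divide by $b_{k-1}$. For $1\le k\le n$ this gives
$$\frac{a_k}{b_{k-1}}=\sum_{\gamma\text{ starting at }x}\pi(\gamma)\Big[c_{k-1}(\gamma)+\kappa(\gamma^+)\,c_k(\gamma)\,\frac{b_k}{b_{k-1}}\Big],$$
where the second term in the bracket is zero for $k=n$. Each term is nonincreasing, by the claim and by (iii) for $A^x$. Since $b_{-1}=0$, this proves (ii).

Finally, for $0\le k\le n-1$,
$$\frac{a_{k+1}}{a_k}=\frac{a_{k+1}}{b_k}\cdot\frac{b_k}{a_k}$$
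is a product of two positive nonincreasing sequences. Since $a_{n+1}=0$, this proves (iii). ∎

**Proof of theorem 3:**

(a) For $A\in\mathcal M$, the right inequality is (i) and the left one is (ii). For a chain, apply this to $A+\varepsilon I$ and let $\varepsilon\to0$.

(b) Let $|W|=k$. Applying (a) $k$ times gives
$$\tau_k(A)\le\tau_0(A^W)=\sum_{y\notin W}\frac{\sigma(W\cup\{y\})}{\sigma(W)}=\operatorname{tr}G_W .$$
The same formula shows that the mean of $\operatorname{tr}G_W$ under $\mu_k$ is $(k+1)\sigma_{k+1}/\sigma_k$.

(c) The polynomial $f(t)=\sum_{j=0}^{n-1}\sigma_{j+1}t^j$ has the zeros $z_j=-\lambda_j$. Its divided difference at $z_1,\dots,z_k$, counted with multiplicity, vanishes. Thus
$$\sum_{j\ge0}\sigma_{k+j}\,h_j(z_1,\dots,z_k)=0,$$
where $h_j$ is the sum of all monomials of degree $j$.

Put $s=\tau_k|z_k|$. By (a), $\sigma_{k+j}\le\sigma_k\tau_k^{\,j}$. Also $|h_j|\le\binom{j+k-1}{j}|z_k|^j$. If $s<1$, isolating the term $j=0$ gives $1\le(1-s)^{-k}-1$. Then $1-ks\le(1-s)^k\le1/2$. In all cases $s\ge1/(2k)$, which is the lower bound.

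The polynomial $t^{n-1}f(1/t)$ also has log-concave coefficients. Its zero of rank $n-k$ in modulus is $1/z_k$, and the corresponding ratio of coefficients is $1/\tau_k$. The same argument gives the upper bound.

(d) Let $S$ be the set of the $m$ states. Since $A'^S=A^S$, part (a) gives
$$\tau_{k+m}(A')\le\tau_k(A^S)\le\tau_k(A).$$
The inequality for the eigenvalues follows from (c). ∎

**Remark:** A factor of order $n$ is necessary in (d). Take rate 1 from $i$ to $i+1$ for $i<n$, and rate $\varepsilon$ from $n$ to $1$. As $\varepsilon\to0$, all the $\lambda_k$ tend to 1. For $\varepsilon=1$ and $n\geq3$, we have $|\lambda_2|=2\sin(\pi/n)$.

## IV) Proof of theorems 1 and 2.

Let $X_x$ be the indicator of $\{x\in R\}$. The inductions below use a device of Feder and Mihail [11]: condition on a point that is nonnegatively correlated with the function under study. The passage from nested levels to negative association is also known; see Kahn and Neiman [12]. The new input is lemma 3(ii), which says that

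$$\theta_k(x):=\mu_k(x\in R)=\frac{\sigma_{k-1}(A^x)}{\sigma_k(A)}\quad\text{is nondecreasing in }k.\tag{6}$$

### A) Nesting:

We first show that, for $A\in\mathcal M$ and every increasing function $f$ on the subsets of $E$,

$$\mu_k(f)\le\mu_{k+1}(f),\qquad 0\le k\le n-1.\tag{7}$$

We use induction on $n$. The cases $k=0$ and $k=n-1$ are trivial, since $\mu_0$ is concentrated on $\emptyset$ and $\mu_n$ on $E$. Let $1\le k\le n-2$.

Under $\mu_{k+1}$ the sum $\sum_xX_x$ is constant, so $\sum_x\mathrm{Cov}(f,X_x)=0$. Choose $x$ for which this covariance is nonnegative. For $j=k,k+1$, put
$$u_j=\mu_j(f\mid X_x=1),\qquad v_j=\mu_j(f\mid X_x=0),\qquad \theta_j=\theta_j(x).$$
The choice of $x$ means that $u_{k+1}\ge v_{k+1}$. By lemma 1(a) and the induction hypothesis for $A^x$ and $A/x$, we have $u_{k+1}\ge u_k$ and $v_{k+1}\ge v_k$. Using (6),
$$\begin{aligned}\mu_{k+1}(f)&=v_{k+1}+\theta_{k+1}(u_{k+1}-v_{k+1})\\&\ge(1-\theta_k)v_{k+1}+\theta_ku_{k+1}\\&\ge(1-\theta_k)v_k+\theta_ku_k=\mu_k(f).\end{aligned}$$
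This proves (7).

By Strassen's theorem [16], (7) implies that $\mu_k$ and $\mu_{k+1}$ are the marginals of a pair of sets, the first contained in the second. Use these couplings as the transitions of a Markov chain
$$\emptyset=W_0\subset W_1\subset\dots\subset W_n=E,$$
and let $\xi_k$ be the point of $W_k\setminus W_{k-1}$. This proves theorem 1 for $A\in\mathcal M$.

For an irreducible chain, the laws $\mu_k$, $k\geq 1$, of $A+\varepsilon I$ converge to those of $A$. Any limit point of the laws of the orderings has the required property. ∎

### B) Negative association:

By lemma 1(b) and passage to the limit, it suffices to prove theorem 2(a) for $\mu^A$ with $A\in\mathcal M$. By lemma 1(a), the conditioned laws are again of this type, so they need no separate treatment.

Let $f$ be increasing. Its conditional mean given $|R|=k$ is $\mu_k(f)$, which is nondecreasing in $k$ by (7). Hence

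$$\sum_x\mathrm{Cov}(f,X_x)=\mathrm{Cov}(f,|R|)\ge0.\tag{8}$$

*Step 1: if $f$ is increasing and does not depend on $X_y$, then $\mathrm{Cov}(f,X_y)\le0$.*

We use induction on $n$, the case $n=1$ being trivial. For $x\ne y$, write
$$f_{ab}=\mu(f\mid X_y=a,\ X_x=b),\qquad \rho_a=\mu(X_x=1\mid X_y=a).$$
Applying (8) to $A^y$, we can choose $x\ne y$ such that $f_{11}\ge f_{10}$. Lemma 1(c) gives $\rho_1\le\rho_0$. The induction hypothesis for $A^x$ and $A/x$ gives $f_{1b}\le f_{0b}$ for $b=0,1$. Therefore
$$\begin{aligned}\mu(f\mid X_y=1)&=f_{10}+\rho_1(f_{11}-f_{10})\\&\le(1-\rho_0)f_{10}+\rho_0f_{11}\\&\le(1-\rho_0)f_{00}+\rho_0f_{01}=\mu(f\mid X_y=0).\end{aligned}$$

*Step 2: the general case.*

Let $f$ and $h$ be increasing functions of $R\cap S$ and $R\setminus S$ respectively. We may assume $S\ne\emptyset$, and we again use induction on $n$.

By step 1, the terms of (8) with $x\notin S$ are nonpositive. So there is an $x\in S$ with $\mathrm{Cov}(f,X_x)\ge0$. Step 1 also gives $\mathrm{Cov}(h,X_x)\le0$. Now
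$$\mathrm{Cov}(f,h)=\mathbb E\big[\mathrm{Cov}(f,h\mid X_x)\big]+\frac{\mathrm{Cov}(f,X_x)\,\mathrm{Cov}(h,X_x)}{\mathrm{Var}(X_x)}.$$
The first term is nonpositive by the induction hypothesis, and the second by the choice of $x$. This proves (a).

For (b), let $(\xi_k)$ be the ordering given by theorem 1 for $Q^{-1}A$. The law of $|R_{sq}|$ is proportional to $\sigma_k(Q^{-1}A)s^k$, so it increases stochastically with $s$. Realize these laws by integers $N_s$ that increase with $s$ and are independent of $(\xi_k)$. Then $\{\xi_1,\dots,\xi_{N_s}\}$ has the law of $R_{sq}$. ∎

**Remark:** Suppose that $p(x,y)=c(x,y)e^{-\beta V(x,y)}$. Let $V(W)$ be the least total cost $V$ of a forest with roots $W$, and let $V_k=\min_{|W|=k}V(W)$. As $\beta\to\infty$, the law $\mu_k$ tends to a law whose support is the set of minimizers. Theorem 1 then shows that every minimizer of size $k<n$ lies in one of size $k+1$. Theorem 3(c) gives
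$$-\beta^{-1}\log|\lambda_k|\to V_k-V_{k+1}.$$
We thus recover the known low temperature statements [1], [4], [5].

We do not know whether the laws $\mu_k$, with a fixed number of roots, are negatively associated for every non-reversible chain.

## V) The trees.

### A) Separation of points:

Let $\nu_q$ be the law on all forests that is proportional to $\pi(g)\prod_{x\text{ root}}q(x)$. Its set of roots is $R_q$. Fix distinct points $b_1,\dots,b_m$, and let $H$ be the event that they lie in $m$ different trees.

Avena, Driessen and Koperberg [17] proved that $\nu_q(H)$ increases with $q$ for two points, constant $q$ and undirected graphs. None of these restrictions is needed.

**Theorem 4:** For any rates $p\ge0$ on a finite set and any $q>0$, the probability $\nu_q(H)$ is a nondecreasing function of each $q(u)$.

**Proof:** The derivative of $\nu_q(H)$ with respect to $\log q(u)$ is the covariance of $H$ and $\{u\in R_q\}$. So we must prove that $\nu_q(H)\le\nu_q(H\mid u\in R_q)$. We do this by exchanging the ends of paths, in the spirit of Fomin [18].

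In this proof, $A$, $\sigma$ and $G_S$ refer to the matrix (2) with $\kappa=q$. By the matrix-tree theorem, $\sigma(S)$ is then the total weight of the ways to make each point outside $S$ a root or give it an arrow, without creating a cycle outside $S$.

*Two identities.* For $z\in S$, put
$$e_S(z)=q(z)+\sum_{y\notin S}p(z,y)\,(G_Sq)(y).$$
Let $h$ equal $G_Sq$ outside $S$ and $0$ on $S$. Then $A(\mathbf 1-h)$ equals $e_S$ on $S$ and $0$ elsewhere. Applying $G$ gives

$$\sum_{z\in S}G(u,z)\,e_S(z)=1\qquad(u\in S).\tag{9}$$

By (3), we also have

$$\sigma(S)\,e_S(z)=\sum_{\zeta}\pi(\zeta)\,q(\zeta^+)\,\sigma(S\cup\zeta),\tag{10}$$

where $\zeta$ runs over the paths starting at $z$ with $\zeta\cap S=\{z\}$.

Now let $u\notin S$, and let $h$ equal $G_S(\cdot,u)$ outside $S$ and $0$ on $S$. The identity $h(u)=(GAh)(u)$ reads
$$G(u,u)=G_S(u,u)+\sum_{z\in S}G(u,z)\sum_{y\notin S}p(z,y)\,G_S(y,u).$$
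With (3), this becomes

$$\sigma(S)\,G(u,u)=\sigma(S\cup\{u\})+\sum_{z\in S}G(u,z)\sum_{\eta}\pi(\eta)\,\sigma(S\cup\eta),\tag{11}$$

where $\eta$ runs over the paths from $z$ to $u$ with $\eta\cap S=\{z\}$.

*Systems of paths.* A *system* $\Gamma$ is a family of disjoint paths $\gamma_1,\dots,\gamma_m$ starting at $b_1,\dots,b_m$. Its weight is $w(\Gamma)=\prod_i\pi(\gamma_i)q(\gamma_i^+)$. The event $H$ occurs exactly when the paths from the $b_i$ to their roots form a system. Since $G(u,u)=\sigma(\{u\})/\sigma(\emptyset)$, we get

$$\sigma(\{u\})\,\nu_q(H)=G(u,u)\sum_\Gamma w(\Gamma)\,\sigma(\Gamma).\tag{12}$$

We use the letter $\Lambda$ for the systems in which one path, denoted by $\Lambda_u$, ends at $u$. Put $w'(\Lambda)=w(\Lambda)/q(u)$. When $u$ is a root, it either lies outside the system or ends one of its paths. Hence

$$\sigma(\{u\})\,\nu_q(H\mid u\in R_q)=T+\sum_\Lambda w'(\Lambda)\,\sigma(\Lambda),\qquad T=\sum_{\Gamma\not\ni u}w(\Gamma)\,\sigma(\Gamma\cup\{u\}).\tag{13}$$

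*The exchange.* In (12), apply (11) with $S=\Gamma$ to every system that does not contain $u$. This produces $T$, together with the sum over the triples $(\Gamma,z,\eta)$ of
$$G(u,z)\,w(\Gamma)\,\pi(\eta)\,\sigma(\Gamma\cup\eta).$$

Given such a triple, let $\zeta$ be the part from $z$ onward of the path of $\Gamma$ through $z$. Replacing $\zeta$ by $\eta$ gives a system $\Lambda$. This defines a bijection onto the triples $(\Lambda,z,\zeta)$ with $z\in\Lambda_u\setminus\{u\}$ and $\zeta$ a path starting at $z$ with $\zeta\cap\Lambda=\{z\}$. The inverse map replaces the part of $\Lambda_u$ from $z$ onward by $\zeta$. Moreover,
$$\Gamma\cup\eta=\Lambda\cup\zeta,\qquad w(\Gamma)\,\pi(\eta)=w'(\Lambda)\,\pi(\zeta)\,q(\zeta^+).$$

The systems $\Gamma$ that contain $u$, cut at $u$, give in the same way the triples with $z=u$. Summing over $\zeta$ by (10), we obtain
$$\sigma(\{u\})\,\nu_q(H)=T+\sum_\Lambda w'(\Lambda)\,\sigma(\Lambda)\sum_{z\in\Lambda_u}G(u,z)\,e_\Lambda(z).$$
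By (9) with $S=\Lambda$, the inner sum is at most 1. Comparison with (13) completes the proof. ∎

### B) The trees are not nested:

In lemma 3 of [1], the two trees are pieces of a single tree. We show that theorem 1 cannot be strengthened in this way.

**Theorem 5:** There is an irreducible chain on five points for which the random forests with two and three trees admit no coupling in which the partition into three trees refines the partition into two.

**Proof:** Take the points $u,v,w,a,b$, with
$$p(u,v)=\tfrac14,\qquad p(v,w)=p(v,a)=p(w,u)=p(w,b)=1,$$
and at first no other jumps. Then $a$ and $b$ are always roots.

There are three forests with two trees, each of weight $1/4$. Exactly one has the partition $\Pi=\{\{u,v,a\},\{w,b\}\}$, which therefore has probability $1/3$.

Among the forests with three trees, four have third root $u$ and weight 1. Two have third root $v$ and two have third root $w$, each of weight $1/4$. The total weight is 5. For each choice of the third root, exactly one forest refines $\Pi$. The probability of refining $\Pi$ is thus
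$$\frac{1+\frac14+\frac14}{5}=\frac3{10}<\frac13,$$
which excludes the coupling.

Adding jumps of small rate from $a$ and $b$ to $u$ makes the chain irreducible and preserves the strict inequality. ∎
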